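\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Tournament Robustness via Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that one of the $n$ players in a \emph{knockout tournament} beats all the others, but the organizer does not know which one. Efremenko, Molter, and Zehavi showed that, if a player may occupy several leaves, then a binary tree of height at most $\lceil\log_\phi n\rceil+3k$ lets this player win despite up to $k$ manipulated games on every leaf-to-root path. Here $\phi$ is the golden ratio. The tree can be built in time linear in its size.

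We give a short, self-contained proof of this theorem. To decide who is placed at a leaf, cancel the blocks $000$ and $111$ in its address and read off a prefix of the result. Robustness follows from one walk down the tree, in which a manipulation costs at most one inserted block.

Separately, we adapt a bound of Berlekamp to show that the height is optimal up to an additive $O(\log\log n)$ when $n$ is large and $k\ge 6\log_2 n$. In that range, the coefficient $1/\log_2\phi=1.4404\ldots$ cannot be replaced by its rounded value $1.44$.
\end{abstract}

\section{Introduction}

In a \emph{knockout tournament}, the players start at the leaves of a binary tree. Each inner vertex is a game between the winners of its two children, and the game at the root decides the competition. If every player has just one leaf, then one bribed game can eliminate even a player who beats everybody else. Efremenko, Molter, and Zehavi~\cite{EMZ} proposed to protect such a \emph{strongest player} by giving each player many leaves. The tree is fixed without any knowledge of the players' strengths, and an adversary may then change up to $k$ outcomes on every leaf-to-root path.

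\subsection{Main Technical Contribution}

We give a simpler proof of the main theorem of~\cite{EMZ}. Throughout, $\phi=(1+\sqrt5)/2$, and $\log$ without a subscript has base two. The model is defined in Section~\ref{sec:model}, and Theorem~\ref{thm:binary} is the formal version of the following statement.

\begin{theorem}[Informal; \cite{EMZ}]\label{thm:informal}
For all integers $n\ge1$ and $k\ge0$, the leaves of some complete binary tree $T$ can be distributed among $n$ players with the following guarantees.
\begin{itemize}
\item \textbf{Robustness.} A strongest player, if there is one, wins whenever no leaf-to-root path contains more than $k$ manipulated games.
\item \textbf{Redundancy.} $T$ has height at most $\lceil\log_\phi n\rceil+3k$.
\end{itemize}
The tree and its leaf labels can be computed in $O(|T|)$ time.
\end{theorem}

The whole proof is in Sections~\ref{sec:cancel} and~\ref{sec:binary}, together with one immediate observation about the model. It uses no outside result. By changing two parameters, we also recover the other two results of~\cite{EMZ}: the bound for games with three participants, and the trade-off between the coefficients of $\log n$ and $k$.

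The constant needs a comment. The height bound also appears in~\cite[Theorems~1 and~6]{EMZ} as $\lceil1.44\log n\rceil+3k$, where $1.44$ is a rounding of $1/\log\phi=1.4404\ldots$. We prove the bound with the exact constant, as given in~\cite[Theorem~1]{EMZ}. Our trees meet the rounded bound as well for $n\le2^{1000}$, but no tree meets it when $n$ is sufficiently large and $k\ge6\log n$. We prove these two facts in Section~\ref{sec:constant}, which is not needed for Theorem~\ref{thm:informal}.

\subsection{Comparison with the Original Proof}

The tree of~\cite{EMZ} is grown from a communication protocol. Every vertex carries a transcript, a decoded string, and an error count, and these determine which children it has. A potential function bounds the height. Robustness is proved by an induction involving a family of prefix operators. That induction has four cases, with subcases for whether the current game is manipulated and for the last decoded bit.

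We start from the complete binary tree of the desired height and only choose its leaf labels. There is then no height analysis beyond counting the available labels, and the error counts and prefix operators disappear. The induction is replaced by a walk that either follows a string or inserts three equal bits into it.

\subsection{Connection to Communication Protocols}

The expression $\log_\phi n+3k$ goes back to Berlekamp's work on codes with noiseless feedback~\cite{Ber}. Schalkwijk~\cite{Sch} gave feedback codes in which the sender answers an error by repeating the intended bit. Closest to our construction is the \emph{rubber method} of Ahlswede, Deppe, and Lebedev~\cite{ADL}, which is regarded as a considerable simplification of Berlekamp's argument~\cite{DLM,WW}. There, the receiver keeps a stack, and a reserved block erases itself together with the preceding symbol. The protocols in~\cite{EMZ} are of this kind. From the rubber method we borrow the stack, the padding of the message, and the decoding of a prefix.

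A manipulated game behaves like a short-circuited OR gate. Kalai, Lewko, and Rao~\cite{KLR}, building on Karchmer and Wigderson~\cite{KW}, turn feedback protocols into formulas that tolerate such gates. Descending through vertices with the wrong outcome, as we do, is an idea from that line of work.

The shortest route to Theorem~\ref{thm:informal} that we know from earlier work is to combine this translation with the rubber method. Our proof also simplifies the coding part of that route. The rubber method's sender compares the stack with the message and switches between transmitting and erasing. Its analysis accounts for errors that add a wrong symbol, errors that erase correct symbols, and errors during a correction, and a nearly empty stack needs its own convention (see~\cite[Section~III]{DLM}). We instead let \emph{every bit erase itself}: an unwanted bit $b$ is undone by two more copies of $b$, whatever the stack contains. One identity then covers all errors, and the stack is compared with the message only once, at the end. This cancellation is the classical normal form in the free product $\mathbb Z_3*\mathbb Z_3$. We are not aware of an earlier use of it for this purpose.

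\section{Tournaments and Manipulation}\label{sec:model}

We work in the model of~\cite{EMZ}.

\subsection{Knock-Out Tournaments}

A \emph{tournament tree} for $n$ players is a rooted tree in which every inner vertex has two children and every leaf carries one of $n$ \emph{seed position names}, or \emph{names} for short. Each name occurs at least once. A \emph{seeding} is a bijection from the players to the names. A \emph{winner function} $w$ selects a player $w(i,j)\in\{i,j\}$ for all players $i,j$, possibly equal. Player $i$ is the \emph{strongest player} if $w(i,j)=w(j,i)=i$ for all $j$.

In a \emph{ternary} tournament tree, inner vertices have three children and $w$ selects one of its three arguments. A strongest player is then one that is selected whenever it is among the arguments.

\subsection{Manipulation and Robustness}

A \emph{conduction} of the tournament assigns a winner to every vertex. The winner of a leaf is the player seeded to its name. The winner of an inner vertex is the winner of one of its children. The game at that vertex is \emph{manipulated} if its winner is not the one that $w$ selects from the winners of the children.

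A tree is \emph{$k$-robust} if, for every seeding and every winner function with a strongest player, this player wins the root in every conduction that has at most $k$ manipulated games on each leaf-to-root path.

In a given conduction, call a vertex \emph{lost} if its winner is not the strongest player. The definitions give the following, for binary and ternary trees alike.

\begin{observation}\label{obs:lost}
A lost inner vertex has a lost child. If it also has a child that is not lost, then its game is manipulated.
\end{observation}

\section{Cancellation in Bit Strings}\label{sec:cancel}

Call a bit string \emph{reduced} if it contains neither $000$ nor $111$. We write $\varepsilon$ for the empty string.

\begin{definition}
Read a bit string $s$ from left to right, starting with an empty stack. Push each bit, and whenever the top three bits are equal, remove them. Let $f(s)$ be the final stack, read from bottom to top.
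\end{definition}

The string $f(s)$ is always reduced, and $f(s)=s$ if $s$ is reduced.

\begin{lemma}\label{lem:cancel}
Let $u,z$ be bit strings, $b$ a bit, and $r\ge0$ an integer.
\begin{enumerate}
\item[(a)] $f(u\,bbb\,z)=f(uz)$.
\item[(b)] If $|f(uz)|\ge r+|z|$, then $f(u)$ begins with the first $r$ bits of $f(uz)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $f(u)=yb^j$, where $y$ does not end in $b$ and $j\in\{0,1,2\}$. Reading $b$ keeps $y$ and adds one to $j$ modulo $3$. So reading $bbb$ restores the stack.

(b) Reading a bit lengthens the stack by at most one. Hence every stack from $f(u)$ to $f(uz)$ has length at least $r$, and its bottom $r$ bits are never touched.
\end{proof}

\section{Tournament Robustness}

We first prove the main theorem, then derive its two variants, and finally examine the constant.

\subsection{The Binary Case}\label{sec:binary}

\begin{theorem}\label{thm:binary}
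For all integers $n\ge1$ and $k\ge0$, there is a $k$-robust complete binary tournament tree $T_{n,k}$ for $n$ players whose height is at most $\lceil\log_\phi n\rceil+3k$. It can be computed in $O(|T_{n,k}|)$ time.
\end{theorem}

For $n=1$ a single leaf suffices, so let $n\ge2$. Let $r$ be the least integer for which there are at least $n$ reduced strings of length $r$, and take $n$ of them as the names. Let $T_{n,k}$ be the complete binary tree of height $h=r+3k$. Its vertices are the bit strings of length at most $h$, the root is $\varepsilon$, and the children of $u$ are $u0$ and $u1$. The leaves are labeled by one rule:
\begin{quote}
\emph{If $f(u)$ begins with a name, then leaf $u$ gets that name. Otherwise it gets an arbitrary name.}
\end{quote}
Every name extends to a reduced string of length $h$: keep appending a bit that differs from the last one. In particular, every name occurs at a leaf.

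We measure time on a RAM whose words can address the output, so that a string of length at most $h$ fits in $O(1)$ words. Then $f(u0)$ and $f(u1)$ are obtained from $f(u)$ in constant time. As names we take the first $n$ vertices $u$ of depth $r$ with $f(u)=u$, and mark them in a table of size $2^r$. Labeling a leaf takes one lookup. This gives the running time.

\begin{observation}\label{obs:time}
Constructing $T_{n,k}$ takes $O(|T_{n,k}|)$ time.
\end{observation}

\begin{lemma}\label{lem:height}
We have $h\le\lceil\log_\phi n\rceil+3k$.
\end{lemma}
\begin{proof}
Let $a_\ell$ count the reduced strings of length $\ell$. Then $a_1=2$ and $a_2=4$. For $\ell\ge3$, deleting the last maximal block of equal bits shows that $a_\ell=a_{\ell-1}+a_{\ell-2}$. Since $\phi^2=\phi+1$, induction gives $a_\ell\ge2\phi^{\ell-1}\ge\phi^\ell$. Thus $r\le\lceil\log_\phi n\rceil$.
\end{proof}

\begin{lemma}\label{lem:robust}
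The tree $T_{n,k}$ is $k$-robust.
\end{lemma}
\begin{proof}
Suppose that the root is lost although each leaf-to-root path has at most $k$ manipulated games. Let $x$ be the name of the strongest player, and extend $x$ to a reduced string $t$ of length $h$.

We walk down through lost vertices $u$, carrying a string $z$ of remaining directions such that
\[
f(uz)=t\qquad\text{and}\qquad |uz|\ge h.
\]
Start with $(u,z)=(\varepsilon,t)$. While $u$ is not a leaf, $z$ is nonempty; let $a$ be its first bit.
\begin{itemize}
\item If $ua$ is lost, move $a$ from the front of $z$ to the end of $u$. This does not change $uz$.
\item Otherwise, by Observation~\ref{obs:lost}, the game at $u$ is manipulated and another child $ub$ is lost. Replace $(u,z)$ by $(ub,\,bbz)$. This inserts $bbb$ into $uz$, which preserves $f(uz)$ by Lemma~\ref{lem:cancel}(a).
\end{itemize}
After $h$ steps, $u$ is a lost leaf. There were at most $k$ insertions, so $|uz|\le h+3k$, that is, $|z|\le3k$. Since $f(uz)=t$ has length $r+3k$, Lemma~\ref{lem:cancel}(b) shows that $f(u)$ begins with $x$. So the leaf $u$ belongs to the strongest player and is not lost, a contradiction.
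\end{proof}

Observation~\ref{obs:time} and Lemmas~\ref{lem:height} and~\ref{lem:robust} prove Theorem~\ref{thm:binary}.

As an illustration, take $r=3$, $k=1$, $x=010$, and $t=010101$. If the walk is diverted at its third step, then $uz$ becomes $01\,\underline{111}\,0101$. The walk ends at the leaf $011110$, and indeed $f(011110)=010$.

\subsection{The Ternary Case and Longer Blocks}\label{sec:variants}

Fix an alphabet of $q\in\{2,3\}$ symbols and a block length $g\ge2$. Call a string reduced if it has no $g$ equal consecutive symbols, and let $f$ cancel blocks of $g$ equal symbols. Lemma~\ref{lem:cancel} holds with $b^g$ in place of $bbb$, by counting modulo $g$. Suppose that there are at least $n$ reduced strings of length $r$, and label the complete $q$-ary tree of height $r+gk$ by the same rule as before. The proof of Lemma~\ref{lem:robust}, with $(ub,\,b^{g-1}z)$ in the second case and $gk$ in place of $3k$, shows that this tree is $k$-robust. It is again computed in linear time. Two choices of $q$ and $g$ give the remaining results of~\cite{EMZ}.

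\begin{corollary}
Let $n\ge2$ and $k\ge0$ be integers.
\begin{enumerate}
\item[(a)] Some $k$-robust ternary tournament tree for $n$ players has height at most $\lceil\log n\rceil+2k$.
\item[(b)] For every $\delta>0$, some $k$-robust binary tournament tree for $n$ players has height at most $\lceil(1+\delta)\log n\rceil+(2+\lceil1/\delta\rceil)k$.
\end{enumerate}
Both trees can be computed in time linear in their size.
\end{corollary}
\begin{proof}
(a) For $q=3$ and $g=2$, there are $3\cdot2^{r-1}\ge2^r$ reduced strings of length $r\ge1$.

(b) Let $q=2$ and $g=2+\lceil1/\delta\rceil$. A string is reduced if every bit whose position is a multiple of $g-1$ differs from its predecessor. So there are at least $2^{r-r/(g-1)}\ge2^{r/(1+\delta)}$ reduced strings of length $r$.
\end{proof}

\subsection{The Constant in the Height Bound}\label{sec:constant}

We have $\log\phi=0.69424\ldots$ and $1.44\log\phi=0.99970\ldots$. For $2\le n\le2^{1000}$ and $\ell=\lceil1.44\log n\rceil$, the estimate $a_\ell\ge2\phi^{\ell-1}$ gives $\log a_\ell\ge0.3+0.9997\log n\ge\log n$. For these $n$, the height of $T_{n,k}$ is therefore at most $\lceil1.44\log n\rceil+3k$.

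We now show that this cannot hold for all $n$. The argument is Berlekamp's combination of the volume and translation bounds~\cite{Ber}. We carry it over to tournaments by choosing a safest child, as Braverman, Efremenko, Gelles, and Yitayew~\cite{BEGY} do for formulas.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all $k\ge6\log n$, every $k$-robust binary tournament tree for $n$ players has height at least $\log_\phi n+3k-O(\log\log n)$, with an absolute implied constant. In particular, its height exceeds $\lceil1.44\log n\rceil+3k$.
\end{theorem}
\begin{proof}
Let $h$ be the height, and fix a seeding. We may assume that the tree is complete, since replacing a leaf by a subtree whose leaves all carry its name preserves robustness.

\emph{Lives.} For each player $i$, fix a winner function for which $i$ is the strongest player. Let $c_i(u)$ be the least $\ell$ such that $i$ fails to win $u$ in some conduction of the subtree at $u$ with at most $\ell$ manipulations per path, or $\infty$ if there is no such $\ell$. At each inner vertex $u$, order the children $v,v'$ so that $c_i(v)\ge c_i(v')$, and say that $i$ \emph{prefers} $v$. Eliminating $i$ in both subtrees shows that $c_i(u)\le c_i(v)$. Eliminating $i$ in the subtree at $v'$, conducting the other subtree honestly, and promoting the winner of $v'$ shows that $c_i(u)\le c_i(v')+1$.

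Give every player $k+1$ lives at the root. On the way down, a living player loses one life at each step to a child that it does not prefer. Robustness gives $c_i(\varepsilon)\ge k+1$, so by the two inequalities, $i$ has at most $c_i(u)$ lives at $u$. Since $c_i$ is zero at the leaves of other players, at most one player is alive at any leaf.

\emph{Three players.} Suppose that three players each have $\lambda\ge1$ lives at a vertex of depth $d$. We claim that
\begin{equation}\label{eq:three}
h\ge d+3\lambda-1.
\end{equation}
While all three are alive, descend to a child preferred by at least two of them. When exactly two are alive, follow the preference of one with the fewest lives. Each step costs them at most one life in total, and if they have at least three lives in total before the step, then two of them survive it. So two are still alive after $3\lambda-2$ steps, and we have not yet reached a leaf. This proves~\eqref{eq:three}. At the root, it gives $h\ge3k+2$.

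\emph{Counting.} Let $m$ be the largest positive integer with $(8m+2)\phi^m<n$. Then $m=\log_\phi n-O(\log\log n)$ and $4m\le6\log n\le k$. Put $\tau=1/(2\phi^2)<0.2$, so that $1-\tau=\phi/2$. The integer $d-3\lfloor(d+1)\tau\rfloor$ is zero at $d=0$, grows by at most one when $d$ increases by one, and is at least $1.6m-0.6\ge m$ at $d=4m$. Hence there is a $d\le4m$ with $d-3j=m$, where $j=\lfloor(d+1)\tau\rfloor$. Note that $j\le d\le k\le h$. As $j$ is a mode of the binomial distribution with parameters $d$ and $\tau$,
\[
\frac1{4m+1}\le\frac1{d+1}\le\binom dj\tau^j(1-\tau)^{d-j}=\binom dj\,2^{-d}\phi^m .
\]
Thus $n\binom dj>2\cdot2^d$. Each player has exactly $k+1-j$ lives at $\binom dj$ of the $2^d$ vertices of depth $d$. So three players have that many lives at a common vertex, and~\eqref{eq:three} gives $h\ge d+3(k-j)=m+3k$.

The last assertion follows because $\log_\phi n-1.44\log n>0.0004\log n$.
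\end{proof}

\section{Conclusion}

Robust tournaments of height at most $\lceil\log_\phi n\rceil+3k$ arise from cancelling triples of equal bits in the leaf addresses. The term $\log_\phi n$ comes from counting the strings without such triples, and the term $3k$ from inserting at most one triple per manipulation. We close with two questions.
\begin{itemize}
\item For $k\ge6\log n$, can the additive $O(\log\log n)$ gap between Theorems~\ref{thm:binary} and~\ref{thm:lower} be closed by a similarly short argument?
\item Our trees are complete. How many games can be saved by using unbalanced trees?
\end{itemize}

\end{document}
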